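# Testing ±1-Weight Halfspaces with O(log n) Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to test, under the uniform distribution, whether $f:\{-1,1\}^n\to\{-1,1\}$ is a halfspace with all weights $\pm1$ and threshold zero. We give an adaptive $\epsilon$-tester with two-sided error that makes $O((\log n)/\epsilon^2)$ queries. Together with a lower bound of Ron and Servedio, this shows that the query complexity is $\Theta(\log n)$ for every sufficiently small fixed $\epsilon$, answering a question of Matulef, O'Donnell, Rubinfeld and Servedio. The exponent of $1/\epsilon$ is optimal too: $\Omega(1/(\epsilon^2\log(1/\epsilon)))$ queries are needed for small $\epsilon\ge n^{-1/2}$. Finally, if a small constant fraction of the values of $f$ may be erased, then adaptive testing to a fixed small accuracy requires $\Omega(\sqrt n)$ queries.

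## 1 Introduction

A *±1-weight halfspace*, or signed majority, is a function $\mathrm{Maj}_\sigma(x)=\mathrm{sgn}(\sigma_1x_1+\cdots+\sigma_nx_n)$ with $\sigma\in\{-1,1\}^n$. These functions show that a natural subclass can be harder to test than the class containing it. General halfspaces can be tested with $\mathrm{poly}(1/\epsilon)$ queries [10]. For ±1-weight halfspaces, Matulef, O'Donnell, Rubinfeld and Servedio [9] proved a nonadaptive lower bound of $\Omega(\log n)$ and an upper bound of $\sqrt n\cdot\mathrm{poly}(1/\epsilon)$. They asked for the exact dependence on $n$.

Ron and Servedio [16] improved both bounds exponentially. Their adaptive tester makes $\mathrm{poly}(\log n,1/\epsilon)$ queries. They also showed that, for some constant $\epsilon>0$, nonadaptive testers need $n^{\Omega(1)}$ queries, so adaptive testers need $\Omega(\log n)$. The latter is the cost of one binary search for an edge on which $f$ changes value. We show that the whole test can be carried out within a constant factor of this cost.

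We prove three results, of which the first is the main one.

1. **Upper Bound.** There is an adaptive $\epsilon$-tester for ±1-weight halfspaces with two-sided error and $O((\log n)/\epsilon^2)$ queries. Hence the query complexity is $\Theta(\log n)$ for each sufficiently small fixed $\epsilon$.
2. **Lower Bound in $\epsilon$.** For $n^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, every tester needs $\Omega(1/(\epsilon^2\log(1/\epsilon)))$ queries. So the exponent $2$ cannot be lowered.
3. **Lower Bound with Erasures.** In the erasure-resilient model of [4], with small constant accuracy and erasure rate, adaptive testers need $\Omega(\sqrt n)$ queries. This is exponentially more than in the standard model. Separations between these models were given in [4] for a specially constructed property, and in [13] for nonadaptive testers of monotonicity and related properties.

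**Techniques.** After one binary search, a query to $\mathrm{Maj}_\sigma$ reveals the sign of any subset sum of $\sigma$. Finding such a sum exactly is a coin-weighing problem, for which the standard method takes $O(\log^2 n)$ weighings (see [14]). We show that the leading $m$ bits of a typical sum, in a random unit of roughly known size, cost only $O(m^2)$ queries at any scale. We test the resulting real-valued function for approximate linearity, in the tradition of [3, 5, 1]. The soundness proof therefore never assumes that the weighings were meaningful.

As in [16], we pass to smaller and smaller sets of variables and check consistency between consecutive steps. There are about $\log n$ steps, and we can afford only a constant number of queries per step on average. Three ideas make this possible.

- Each step uses a random precision, in the spirit of Levin's work investment strategy (see [7]). A drift of size $\eta$ in the weight vector is then noticed with probability $\Omega(\eta)$, at constant expected cost.
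- We construct a potential that measures how unequal the weights are. Its expectation does not decrease under random halving, unless a single weight is large enough to be noticed.
- We avoid a union bound over the steps by sequential testing, as in the noisy computation of OR [6].

The first lower bound uses the communication method of [2]. The second uses the two weight distributions of [9], a smooth erasure pattern, and Lindeberg's replacement method.

## 2 Notation and Preliminaries

We set $\mathrm{sgn}(0)=1$. Points of a cube are uniformly distributed unless stated otherwise. Functions $f,g$ are *$\epsilon$-far* if $\Pr[f\ne g]>\epsilon$. An $\epsilon$-tester must accept every ±1-weight halfspace, and reject every function $\epsilon$-far from all of them, each with probability at least $2/3$.

We write $\sigma(S)=\sum_{i\in S}\sigma_i$, and $v|_S$ for the restriction of a vector $v$ to $S$. Unmarked norms are Euclidean. For unit vectors, let $d(v,v')=\min(\|v-v'\|,\|v+v'\|)$. We write $v\wedge v'=vv'^{\top}-v'v^{\top}$, with the Frobenius norm. Unit vectors satisfy $d(v,v')\le\|v\wedge v'\|$.

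For $G:\{-1,1\}^U\to\mathbf R$ and $W\subseteq U$, let $\partial_WG(x)=(G(x)-G(x^W))/2$, where $x^W$ is $x$ with the coordinates in $W$ negated. If $G(x)=A_0+A\cdot x$, then $\partial_WG(x)=\sum_{i\in W}A_ix_i$.

**Fourier analysis.** We write $g^{\le1}$ for the part of the Fourier expansion of $g$ of degree at most one. We need two standard consequences of hypercontractivity [12, Chapters 9 and 10].

**Theorem 1.** *(a) If $p$ has degree at most $2$, then $\Pr[|p|\ge\|p\|_2/2]\ge1/144$. In particular, $\Pr[|p|\le t]\ge0.995$ implies $\|p\|_2\le2t$.*

*(b) If $x,y$ are $\rho$-correlated with $\rho=\pm1/3$, and $X$ is a set of measure $\mu$, then $\Pr[x,y\in X]\le\mu^{3/2}$.*

**Probability bounds.** We use Hoeffding's inequality, with and without replacement [8], and the following consequence of the Berry–Esseen theorem.

**Theorem 2.** *If $1/2\le|w_i|\le2$ for all $i\in[n]$, then $\Pr[|w\cdot x|\le t\sqrt n]=O(t+n^{-1/2})$ for all $t\ge0$.*

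## 3 Two Lower Bounds for Testing ±1-Weight Halfspaces

Both results of this section hold for adaptive testers with two-sided error.

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that, for $n^{-1/2}\le\epsilon\le\epsilon_0$, every $\epsilon$-tester makes $\Omega(1/(\epsilon^2\log(1/\epsilon)))$ queries.*

An *$\alpha$-erasure-resilient $\epsilon$-tester* queries a function with values in $\{-1,1,\bot\}$, at most an $\alpha$ fraction of which are $\bot$. With probability at least $2/3$, it must accept if some completion is a ±1-weight halfspace, and reject if all completions are $\epsilon$-far from the class.

**Theorem 4.** *There is a constant $\epsilon_1>0$ such that, for each fixed $0<\alpha\le\epsilon_1$ and all large $n$, every $\alpha$-erasure-resilient $\epsilon_1$-tester makes $\Omega(\alpha^2\sqrt n)$ queries.*

### 3.1 Proof of Theorem 3.

Alice and Bob hold $a,b\in\{0,1\}^m$, which are promised to have at most one common $1$. Deciding whether they have one takes $\Omega(m)$ bits of randomized communication [15]. Take $m=\lfloor c/\epsilon^2\rfloor$ for a small constant $c$. If $\epsilon_0$ is small, then $4\le m\le n$ and $n$ is large.

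Split $[n]$ into $m$ nearly equal blocks. Let $f$ be the halfspace with threshold zero that gives weight $2a_j+2b_j-1$ to each variable in block $j$. If there is no common $1$, then $f$ is a ±1-weight halfspace. Otherwise one block, of size $r=\Theta(n/m)$ with $r\le n/2$, has weight $3$.

We claim that $f$ is then $\Omega(m^{-1/2})$-far from the class, and hence $\epsilon$-far if $c$ is small. After negating variables, we may assume that $f$ is monotone. Changing a weight $\sigma_i$ from $-1$ to $1$ cannot decrease the agreement of $\mathrm{Maj}_\sigma$ with $f$ on any edge in direction $i$. So it suffices to compare $f$ with ordinary majority.

Let $Y$ be the sum of the variables of weight $3$, and $X$ the sum of the others. By Theorem 1(a), symmetry and Chebyshev's inequality, $\sqrt r/2\le Y\le20\sqrt r$ with constant probability. The two functions differ when $-3Y\le X<-Y$. For such $Y$, this interval contains $Y$ possible values of $X$, each of probability $\Omega(n^{-1/2})$. The claim follows.

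Now consider a tester with $q\le m$ queries. The answer to each query is a threshold function of the $2m$ bits $(a,b)$. By [11], it can be computed with error $1/(10q)$ using $O(\log m)$ bits of communication. Thus $q\log m=\Omega(m)$. □

### 3.2 Proof of Theorem 4.

Draw the weights $w_i$ independently and uniformly, from $\{\pm1\}$ in the yes case and from $\{\pm\sqrt{1/2},\pm\sqrt{3/2}\}$ in the no case. These distributions have the same first three moments. By [9, Lemma 1], there is a constant $\epsilon_1>0$ such that, in the no case, $\mathrm{sgn}(w\cdot x)$ is $2\epsilon_1$-far from the class with probability $1-o(1)$.

Let $\rho$ be the distribution function of the density proportional to $y^8(1-y)^8$ on $[0,1]$. Put $p_1(t)=\rho(t)$, $p_{-1}(t)=\rho(-t)$ and $p_\bot=1-p_1-p_{-1}$. Each $p_o$ vanishes to order nine at the boundary of its support. Hence its first four derivatives vanish wherever it does, and
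$$\sum_{o:\,p_o(t)>0}p_o^{(r)}(t)^2/p_o(t)=O(1)\qquad(1\le r\le4,\ t\in\mathbf R).\tag{1}$$

Let $h=1/(c\alpha\sqrt n)$ for a small constant $c$. Independently for each $x$, let the oracle have value $o$ with probability $p_o(h\,w\cdot x)$. Unerased values agree with $\mathrm{sgn}(w\cdot x)$. Erasures occur only where $|w\cdot x|<c\alpha\sqrt n$, which is at most an $\alpha$ fraction of the cube by Theorem 2. A tester must therefore distinguish the two cases.

Fix a deterministic algorithm making $q$ distinct queries. Fix all weights except one, whose value we call $s$. Let $P_j(s)$ be the probability of a given transcript of $j$ answers. Where it is positive, put $M_j^{r}=h^{-r}P_j^{(r)}(s)/P_j(s)$. Leibniz's rule gives
$$M_j^r-M_{j-1}^r=\sum_{l=1}^r\binom rl M_{j-1}^{r-l}\,(\pm1)^l\,\frac{p_o^{(l)}(t)}{p_o(t)},$$
where $o$ is the $j$th answer, and $t$ and the sign are determined by the earlier answers.

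The right side has conditional mean zero, since $\sum_op_o=1$. By (1) and induction on $r$, we get $\mathbf E[(M^r_j)^2]=O(q^r)$ for $r\le4$ and $j\le q$. Therefore $\sum|P_q^{(4)}(s)|=O(h^4q^2)$ for all $s$, where the sum is over transcripts.

By Taylor's theorem with integral remainder, switching one weight from the yes distribution to the no distribution changes the law of the transcript by $O(h^4q^2)$ in total variation. Switching all $n$ weights changes it by $O(q^2/(\alpha^4n))$. Yao's principle completes the proof. □

## 4 A Logarithmic Algorithm for Testing ±1-Weight Halfspaces

This section describes the algorithm **Halving-Test** and proves our main result.

**Theorem 5.** *Let $n\ge2$, $0<\epsilon<1$ and $f:\{-1,1\}^n\to\{-1,1\}$.*

- *If $f$ is a ±1-weight halfspace, then* **Halving-Test** *accepts with probability at least $2/3$.*
- *If $f$ is $\epsilon$-far from every ±1-weight halfspace, then it rejects with probability at least $2/3$.*

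*The algorithm is adaptive and always makes $O((\log n)/\epsilon^2)$ queries.*

The algorithm first *normalizes* $f$. It queries two antipodal points, and rejects if both values are $-1$. If both are $1$, let $z$ be either point. Otherwise, binary search along a shortest path between them finds an edge on which $f$ changes, and $z$ is its endpoint of value $1$. If $f=\mathrm{Maj}_\sigma$, then $\sigma\cdot z\in\{0,1\}$.

Negating variables preserves the class, so we may assume that $z=(-1,\dots,-1)$. Write $f(S)$ for the value of $f$ at the point that is $1$ exactly on $S$. If $f=\mathrm{Maj}_\sigma$, we now have
$$\sigma([n])\in\{0,-1\},\qquad f(S)=\mathrm{sgn}(\sigma(S)).\tag{2}$$

The analysis rests on four lemmas. The first turns signs into approximate values.

**Lemma 1.** *Given $U\subseteq[n]$ of size $N\ge1$ and an integer $k\ge1$, one can use queries to $f$ to draw a random function $G:\{-1,1\}^U\to\mathbf R$, called a gauge, and then evaluate it deterministically. These procedures halt for every $f$. If $f=\mathrm{Maj}_\sigma$ satisfies (2), then:*

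*(a) There are $\lambda\in[1/2,2]$ and $\lambda_0\in\mathbf R$, depending on the draw but not on $x$, such that*
$$\Pr_{G,x}\Big[\big|G(x)-\lambda_0-\lambda\,\sigma|_U\cdot x/\sqrt N\big|>2^{-k}\Big]\le2^{-k}.$$

*(b) Drawing $G$ and evaluating it $r\ge1$ times takes $O(r(k^2+t_U^4))$ queries in expectation, where $t_U=|\sigma(U)|/\sqrt N$.*

The second lemma is an approximate linearity test. A *random parallelogram* is a tuple $(x^1,x^2,x^3,x^4)$ chosen uniformly subject to $x^1+x^2=x^3+x^4$. The *defect* of $G$ on it is $D_G=G(x^1)+G(x^2)-G(x^3)-G(x^4)$.

**Lemma 2.** *There is a constant $\delta_1>0$ such that the following holds for $0<\delta\le\delta_1$ and $\eta>0$. If $\Pr[|D_G|>\eta]\le\delta$, then some affine function $\ell$ satisfies $\Pr[|G-\ell|>\eta/\sqrt\delta]\le2\delta$.*

Call a unit vector in $\mathbf R^N$ *flat* if all its entries are $\pm N^{-1/2}$. For a unit vector $v$, put
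$$\Phi(v)=1-\|v\|_1/\sqrt N,\qquad K(v)=\sum_i(v_i^2-1/N)^2=\sum_iv_i^4-1/N.$$
The distance from $v$ to the nearest flat vector is $\sqrt{2\Phi(v)}$. Let $\kappa=10^{-4}$.

**Lemma 3.** *There is a constant $C_0>0$ such that $\Psi=\Phi+C_0K$ has the following property. Let $v\in\mathbf R^U$ be a unit vector with $|U|\ge100$ and $K(v)\le\kappa$. Let $U'$ be a random subset of $U$ of size $\lfloor|U|/2\rfloor$, and let $\bar v=v|_{U'}/\|v|_{U'}\|$. Then*
$$\mathbf E\big[\Psi(\bar v)\cdot\mathbf 1[\|v|_{U'}\|\ge1/2]\big]\ge\Psi(v).$$

Note that $\Psi$ is nonnegative and vanishes on flat vectors. It is bounded and Lipschitz with respect to $d$, with constants independent of the dimension.

**Lemma 4.** *If a unit vector $a\in\mathbf R^n$ satisfies $\Pr[f(x)\,a\cdot x<-t]\le t$, then $f$ is within distance $O(t+\sqrt{\Phi(a)}+n^{-1/2})$ of a ±1-weight halfspace.*

We prove these lemmas in Sections 4.1 and 4.2, and build the tester in Sections 4.3 and 4.4.

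### 4.1 Proof of Lemma 1.

The procedures below are defined for every $f$. All statements about $\sigma$ assume (2).

**Kits.** Let $T$ be an integer exceeding a large constant, with $32T\le N$. Put
$$b=\lfloor N/(32T)\rfloor,\qquad\Lambda=T\sqrt b=\Theta(\sqrt{TN}),\qquad\Delta=4^{-T}\sqrt b.$$
A *kit of strength $T$* consists of $16T$ disjoint blocks of size $b$, taken from a uniformly random ordering of $[n]$. The first $T$ blocks form a set $R_0$. The others form sets $R_1,\dots,R_5$ of $3T$ blocks each. Each block is cut, in order, into $\min(b,2^{8T})$ *cells* whose sizes differ by at most one. We query $f$ on every block and call the block positive or negative accordingly.

The kit is *good* if both of the following hold.

- In every $R_r$, the total weight of the positive blocks and that of the negative blocks each have magnitude between $0.3\sqrt b$ and $0.6\sqrt b$ times the number of blocks in $R_r$.
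- Either all cells are singletons, or every cell has weight at most $\Delta$ in magnitude.

We claim that a kit is good with probability $1-e^{-\Omega(T)}$. It uses $s\le n/2$ coordinates. By (2), each pattern of signs on them has probability at most $\binom{n-s}{\lfloor(n-s)/2\rfloor}/\binom n{\lfloor n/2\rfloor}=O(2^{-s})$. So it suffices to prove the claim for independent uniform signs.

In that case a block sum $X$ is subgaussian at scale $\sqrt b$, and $\sqrt{b/2}\le\mathbf E|X|\le\sqrt b$ by the sharp Khintchine inequality [17]. Its positive and negative parts have mean between $0.35\sqrt b$ and $0.5\sqrt b$, so concentration gives the first condition. If the cells are not all singletons, they have size at most $2b\cdot2^{-8T}$. Hoeffding's inequality then bounds the probability that the second condition fails by $32T\,2^{8T}\exp(-2^{4T}/4)$. This proves the claim.

**Cancelling a set.** For $1\le r\le5$ and $P$ disjoint from $R_r$, define $\mathrm{Cancel}_r(P)$ as follows. List the cells in those blocks of $R_r$ whose sign is opposite to $f(P)$. Let $Q_i$ be the union of the first $i$ of them. If adding all these cells to $P$ leaves the value of $f$ unchanged, report *overflow*. Otherwise use binary search to find $i$ with $f(P\cup Q_i)\ne f(P\cup Q_{i+1})$. Return the set $Q\in\{Q_i,Q_{i+1}\}$ with $f(P\cup Q)=1$.

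This takes $O(T)$ queries. The integer $\sigma(P)+\sigma(Q)$ is nonnegative, and is smaller than the magnitude of the weight of one cell. For a good kit it is therefore at most $\Delta$. Moreover, for a good kit there is no overflow if $|\sigma(P)|<0.9\Lambda$, and there is always overflow if $|\sigma(P)|>1.8\Lambda$.

**Weighing a set.** Let $E^{+1}$ be the union of the positive blocks of $R_0$, and let $E^{-1}=\mathrm{Cancel}_5(E^{+1})$. Our unit is $u=\sigma(E^{+1})$. For a good kit, $0.3\Lambda\le u\le0.6\Lambda$.

Suppose that $P$ is disjoint from $R_1$ or contained in it. The procedure $\mathrm{Weigh}(P)$ starts with $P_0=\mathrm{Cancel}_1(P)$ in the first case and $P_0=\mathrm{Cancel}_2(P)$ in the second. For $j=0,\dots,T-1$, it sets $d_j=f(P_j)$ and
$$P_{j+1}=\mathrm{Cancel}_r(P_j)\cup\mathrm{Cancel}_{r+1}(P_j\cup E^{-d_j}),$$
where $r=3$ for even $j$ and $r=1$ for odd $j$. The alternation keeps the required sets disjoint. The output is $\sum_{j<T}(-1/2)^{j+1}d_j\in(-1,1)$, or $0$ if an overflow occurs. The procedure takes $O(T^2)$ queries.

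Suppose the kit is good, and write $a_j=\sigma(P_j)$. Until an overflow occurs,
$$|a_0+\sigma(P)|\le\Delta,\qquad|a_{j+1}-(d_ju-2a_j)|\le3\Delta.$$
If there is no overflow, then $|a_T|\le4\Lambda$, and unwinding the recurrence gives
$$|\sigma(P)-u\,\mathrm{Weigh}(P)|\le2^{-T}|a_T|+4\Delta\le5\cdot2^{-T}\Lambda.\tag{3}$$

Furthermore, there is no overflow if $|\sigma(P)|\le u$. Indeed, $|d_ju-2a_j|=|u-2|a_j||$, so induction gives $|a_j|\le u+(2^{j+2}-3)\Delta$. Every argument of Cancel then has weight below $0.9\Lambda$ in magnitude.

**Drawing the gauge.** Try $T=Ck,2Ck,4Ck,\dots$, where $C$ is a large integer constant. For $x\in\{-1,1\}^U$, write $S=\{i\in U:x_i=1\}$.

If $N<32T$, query all singletons in $U$ and return $G(x)=\sum_{i\in S}f(\{i\})/\sqrt N$. This satisfies (a) with $\lambda=1/2$ and no error.

Otherwise draw a fresh kit, and weigh $U\cap R_1$ and $U\setminus R_1$. If any overflow occurs, including in the construction of $E^{-1}$, move to the next $T$. If none occurs, keep the kit and return
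$$G(x)=\frac{\Lambda}{\sqrt N}\big(\mathrm{Weigh}(S\cap R_1)+\mathrm{Weigh}(S\setminus R_1)\big).$$

For (a), note that all kits drawn are good except with probability $2^{-k-1}$. Suppose a good kit is kept, and let $V$ be $U\cap R_1$ or $U\setminus R_1$. By (3), $|\sigma(V)|\le1.2u$. For random $x$, the mean of $\sigma(S\cap V)$ is $\sigma(V)/2$. Hoeffding's inequality thus gives $|\sigma(S\cap V)|\le u$ except with probability $e^{-\Omega(T)}$. When this holds for both choices of $V$, (3) gives
$$G(x)=\frac\Lambda u\cdot\frac{\sigma(S)}{\sqrt N}\pm O(2^{-T}\sqrt T).$$
Since $\sigma(S)=(\sigma|_U\cdot x+\sigma(U))/2$, part (a) holds with $\lambda=\Lambda/(2u)$.

For (b), let $T$ exceed a large constant times $t_U^2$, so that $|\sigma(U)|\le0.1\Lambda$. The numbers of positive and of negative coordinates of $U$ that fall in $R_1$ are hypergeometric. Except with probability $e^{-\Omega(T)}$, both are within $0.1\Lambda$ of their means and the kit is good. Then $|\sigma(V)|\le0.3\Lambda\le u$ for both choices of $V$, so the kit is kept. Hence the final value of $T$ satisfies $\mathbf E[T^2]=O(k^2+t_U^4)$. □

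### 4.2 Proofs of Lemmas 2, 3 and 4.

*Proof (of Lemma 2).* Each point of a random parallelogram is uniform. The pairs $(x^1,x^2)$ and $(x^3,x^4)$ are $(-1/3)$-correlated, and the other four pairs are $(1/3)$-correlated. So every function $g$ satisfies
$$\mathbf E[D_g^2]=\sum_S\hat g(S)^2\big(4+4(-\tfrac13)^{|S|}-8(\tfrac13)^{|S|}\big)\ge3\|g-g^{\le1}\|_2^2.\tag{4}$$

Call $t$ *attainable* if some affine $\ell$ has $\Pr[|G-\ell|>t]\le2\delta$. All large $t$ are attainable. It suffices to show that if $t\ge\eta/\sqrt\delta$ is attainable, then so is $t/2$.

Let $g$ equal $G-\ell$ where $|G-\ell|\le t$, and $0$ elsewhere. We always have $|D_g|\le4t$, and $|D_g|\le\eta$ except with probability $9\delta$. By (4), $\|g-g^{\le1}\|_2^2\le49\delta t^2$. Put $e=G-\ell-g^{\le1}$. By Chebyshev's inequality, the set $X=\{|e|>t/8\}$ has measure $O(\delta)$.

We may assume $\delta_1\le1/64$, so that $\eta\le t/8$. Suppose that $|e(x^1)|>t/2$ and $|D_G|\le\eta$. Since $D_e=D_G$, both $x^1$ and another point of the parallelogram lie in $X$. Theorem 1(b) now gives $\Pr[|e|>t/2]\le\delta+O(\delta^{3/2})$. This is at most $2\delta$ if $\delta_1$ is small. □

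*Proof (of Lemma 3).* Let $N=|U|$, $p=|U'|/N\in[0.49,0.5]$, $K=K(v)$ and $F=1-\Phi(v)$. Define
$$Z=\frac1p\sum_{i\in U'}v_i^2,\qquad Y=\frac1{p\sqrt N}\sum_{i\in U'}|v_i|.$$
Their means are $1$ and $F$. The variance formula for sampling without replacement gives $\mathrm{Var}\,Z\le2K$ and
$$\mathrm{Var}\,Y\le\frac2N\sum_i(|v_i|-N^{-1/2})^2\le2K.$$
Let $I$ be the indicator of $|Z-1|\le0.1$. Then $\Pr[I=0]\le200K$. When $I=1$, we have $\|v|_{U'}\|\ge1/2$ and $\Phi(\bar v)=1-Y/\sqrt Z$.

The quantity $I\,\Phi(\bar v)$ differs from $1-Y+F(Z-1)/2$ by $O((Y-F)^2+(Z-1)^2)$. For $I=1$ this is Taylor's theorem. For $I=0$ it holds because $Y$ and $Z$ are bounded and $(Z-1)^2\ge0.01$. Hence, for an absolute constant $C>0$,
$$\mathbf E[I\,\Phi(\bar v)]\ge\Phi(v)-CK.$$

Next, let $Q$ be the sum of the squared deviations of the numbers $v_i^2$, $i\in U'$, from their own mean. Then $Q\le K$ and $\mathbf E[Q]=\frac{|U'|-1}{N-1}K\ge0.48K$. Also $K(\bar v)=Q/(pZ)^2$. Thus
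$$\mathbf E[I\,K(\bar v)]\ge\frac{(0.48-200\kappa)K}{0.55^2}\ge1.5K.$$
The lemma follows with $C_0=2C$. □

*Proof (of Lemma 4).* Let $s_i=\mathrm{sgn}(a_i)$, $e=a-s/\sqrt n$ and $y=s\cdot x/\sqrt n$, so that $\|e\|^2=2\Phi(a)$. If $f(x)\ne\mathrm{Maj}_s(x)$ and $f(x)\,a\cdot x\ge-t$, then $|y|\le t+|e\cdot x|$. In that case $|y|\le2t$ or $|e\cdot x|\ge|y|/2$. The first event has probability $O(t+n^{-1/2})$.

Given $y$, symmetry shows that $\mathbf E[xx^\top\mid y]$ has eigenvalue $y^2$ in direction $s$, and that its other eigenvalues equal $(n-y^2)/(n-1)\le2$. So the second event has probability at most
$$\mathbf E\min\{1,\,4\|e\|^2(1+2/y^2)\}.$$
Summing over dyadic ranges of $|y|$ with Theorem 2 bounds this by $O(\|e\|+n^{-1/2})$. □

### 4.3 Checking a Chain of Random Subsets.

Put $\beta=\min(\delta_1,10^{-4})$ and $\zeta=\beta/100$. We choose four more absolute constants, in this order: $B$ large, $\gamma$ small, $N_0$ large and $m_1$ large. Let $\theta=\sqrt\kappa/(32B)$. From now on, gauges are drawn only on sets of size at least $N_0$.

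For $m\ge m_1$, a *level-$m$ gauge* is one drawn with $k=2m$. To *inspect* such a gauge $G$ on $U$, we test that $|D_G|\le2^{-m}$ on one random parallelogram, and that $1/B\le|\partial_UG(x)|\le B$ at one random point.

A *check* is one of the randomized procedures below, with its parameters fixed. Each run uses fresh independent gauges and points, inspects every gauge it draws, and fails if any test fails.

- **Restrict$(U,U',m)$**, for $U'\subseteq U$. Draw level-$m$ gauges $G$ on $U$ and $G'$ on $U'$. For random $x,y\in\{-1,1\}^U$, test that
$$|\partial_{U'}G(x)\,\partial_{U'}G'(y)-\partial_{U'}G(y)\,\partial_{U'}G'(x)|\le2^{-m}.$$
Here $G'$ ignores the coordinates outside $U'$.
- **Refine$(U,m)$.** Do the same with $U'=U$, but draw $G'$ at level $m+1$.
- **Light$(U,W)$**, for $W\subseteq U$ of size $\lceil\gamma|U|\rceil$. Draw a level-$m_1$ gauge on $U$, and test that $|\partial_WG(x)|\le\theta$ at a random $x$.
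- **Flat$(U,m)$**, for $|U|<2N_0$. Draw a level-$m$ gauge on $U$. At a random $x$, test that the numbers $|\partial_{\{i\}}G(x)|$, $i\in U$, are within $2^{-m}$ of one another.
- **Agree$(\delta)$**, for $\delta\le2^{-m_1}$. Draw a gauge on $[n]$ at level $m=\lceil2\log_2(1/\delta)\rceil$. Repeat $\lceil1/\delta\rceil$ times: test that $|D_G|\le2^{-m}$ on a random parallelogram, and that $f(x)\,\partial_{[n]}G(x)\ge-2^{-m}$ at a random $x$.

**Lemma 5.** *If $f=\mathrm{Maj}_\sigma$ satisfies (2), then a run of any check fails with probability at most $\zeta/2$.*

*Proof.* A run at level $m$ makes $O(N_0+2^{m/2})$ evaluations, each at a uniform point. By Lemma 1(a), all are within $4^{-m}$ of their ideal affine values, except with a probability that tends to zero as $m_1$ grows. Assume that this happens.

The parallelogram tests, the test in Flat and the sign test in Agree then pass. The magnitude test in an inspection fails with probability $O(1/B+N_0^{-1/2})$, by Theorem 2 and Chebyshev's inequality. The determinant in Restrict and Refine is zero for the ideal values. It is therefore $O(B4^{-m})\le2^{-m}$, except with probability $O(1/B^2)$. The test in Light fails with probability $O(\gamma/\theta^2)$, by Chebyshev's inequality. Our order of choosing the constants makes the total at most $\zeta/2$. □

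Now let $f$ be arbitrary. Call a check *bad* if a run fails with probability greater than $\zeta$. Let $\mu(U)$, $\nu(U,U')$ and $\nu(U)$ be the least $m\ge m_1$ for which Refine$(U,m)$, Restrict$(U,U',m)$ and Flat$(U,m)$, respectively, are bad. The value is $\infty$ if there is no such $m$.

Call a level-$m$ gauge $G$ *sound* if its inspection fails with probability at most $\beta$. For each sound gauge, use Lemma 2 to fix an affine function $\ell(x)=A_0+A\cdot x$ with
$$\Pr[|G-\ell|>2^{-m}/\sqrt\beta]\le2\beta.\tag{5}$$
For each $W$, the value $\partial_WG(x)$ is then within $2^{-m}/\sqrt\beta$ of $\partial_W\ell(x)$, except with probability $4\beta$. Hence $1/(2B)\le|A\cdot x|\le2B$ with probability at least $1-5\beta$. Using Theorem 1(a) for the upper bound, we obtain
$$1/(4B)\le\|A\|\le4B.\tag{6}$$
We call $a(G)=A/\|A\|$ the *direction* of $G$.

The next lemma extracts one direction for each set. This direction depends only on the set and on $f$, which is what permits the martingale argument that follows.

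**Lemma 6.** *There are unit vectors $v(U)\in\mathbf R^U$ with the following properties.*

*(a) If $m_1\le m<\mu(U)$, then with probability at least $0.99$ a level-$m$ gauge on $U$ is sound and satisfies $d(a(G),v(U))\le C_12^{-m}$. Here $C_1$ depends only on $\beta$ and $B$.*

*(b) If $U'\subseteq U$ and $\|v(U)|_{U'}\|\ge1/2$, then the normalized restriction $\bar v$ of $v(U)$ satisfies*
$$d(\bar v,v(U'))=O\big(2^{-\mu(U)}+2^{-\mu(U')}+2^{-\nu(U,U')}\big).$$

*(c) If $\mu(U)>m_1$ and $W$ contains an $i$ with $|v(U)_i|>\sqrt\kappa$, then Light$(U,W)$ is bad.*

*(d) If $|U|<2N_0$, then $\Psi(v(U))=O(2^{-\mu(U)}+2^{-\nu(U)})$.*

*Proof.* Say that the gauges drawn in a run are *passing* if, conditioned on them, the run fails with probability at most $\beta$. Passing gauges are sound. If a check is not bad, its gauges are passing with probability at least $0.99$, by Markov's inequality.

Consider a passing pair $G,G'$ for Restrict or Refine at level $m$, with linear parts $A,A'$. Except with probability $21\beta$, three things hold: the determinant test passes, its four entries are within $2^{-m}/\sqrt\beta$ of their linear values, and those values have magnitude at most $4B/\sqrt\beta$. In that event, $|x^\top(A|_{U'}\wedge A')y|=O(2^{-m})$. Theorem 1(a) and (6) give
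$$\|a(G)|_{U'}\wedge a(G')\|\le C2^{-m},\tag{7}$$
where $C$ depends only on $\beta$ and $B$.

(a) For each $m<\mu(U)$, fix a gauge $G'$ that forms a passing pair for Refine$(U,m)$ with a random $G$ with probability at least $0.99$. Let $v_m=a(G')$. By (7), a level-$m$ gauge is sound and has direction within $C2^{-m}$ of $v_m$ with probability at least $0.99$.

If also $m+1<\mu(U)$, then some passing pair for Refine$(U,m)$ has its first direction this close to $v_m$ and its second direction this close to $v_{m+1}$. Hence $d(v_m,v_{m+1})\le3C2^{-m}$. Let $v(U)$ be the last $v_m$, or a limit of the $v_m$ with respect to $d$ if $\mu(U)=\infty$. Summing a geometric series proves (a). If $\mu(U)=m_1$, choose $v(U)$ arbitrarily.

(b) Let $m^*$ be the least of $\mu(U)$, $\mu(U')$ and $\nu(U,U')$. The claim is trivial if $m^*=m_1$, since $m_1$ is a constant. For $m_1\le m<m^*$, some passing pair for Restrict$(U,U',m)$ satisfies the conclusion of (a) for both gauges. By (7), $\|v(U)|_{U'}\wedge v(U')\|=O(2^{-m})$. So $d(\bar v,v(U'))=O(2^{-m})$. Take $m=m^*-1$, or let $m\to\infty$ if $m^*=\infty$.

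(c) If the check is not bad, some passing gauge satisfies the conclusion of (a). Since $m_1$ is large, (6) gives $|A_i|\ge\sqrt\kappa/(8B)=4\theta$. On the other hand, $|\partial_W\ell|\le\theta+2^{-m_1}/\sqrt\beta<2\theta$ with probability at least $1-5\beta$. Theorem 1(a) gives $\|A|_W\|<4\theta$, a contradiction.

(d) For $m_1\le m<\min(\mu(U),\nu(U))$, take a passing gauge for Flat$(U,m)$ that satisfies the conclusion of (a). For any $i,i'$, there is a point at which the test passes and both derivatives are accurate. So $|A_i|$ and $|A_{i'}|$ differ by $O(2^{-m})$. As $|U|$ is bounded, $v(U)$ is within $O(2^{-m})$ of a flat vector. Conclude as in (b), using that $\Psi$ is Lipschitz. □

For $n\ge N_0$, a *chain* is the following random list of checks. Put $U_0=[n]$. While $|U_j|\ge2N_0$, let $U_{j+1}$ be a random subset of $U_j$ of size $\lfloor|U_j|/2\rfloor$. Let $U_L$ be the last set, so that $L\le\log_2n$. Independently for each stage $j\le L$, choose a level $m\ge m_1$ with probability $2^{m_1-1-m}$, and list:

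- Refine$(U_j,m)$;
- if $j<L$, Restrict$(U_j,U_{j+1},m)$ and Light$(U_j,W)$ for a random $W$;
- if $j=L$, Flat$(U_L,m)$.

**Lemma 7.** *A chain contains a bad check with probability $\Omega\big(\Phi(v([n]))+2^{-\mu([n])}\big)$.*

*Proof.* The second term comes from the Refine check at stage $0$. For the first, condition on the sets $U_j$. Let $p_j$ be the probability that stage $j$ lists a bad check, and let $P=\sum_jp_j$. The stages are conditionally independent, so the probability in question is at least $\mathbf E[1-e^{-P}]\ge\frac12\mathbf E\min(1,P)$.

Write $\Psi_j=\Psi(v(U_j))$, and for $j<L$ put
$$e_j=2^{-\mu(U_j)}+2^{-\mu(U_{j+1})}+2^{-\nu(U_j,U_{j+1})}+\mathbf 1[K(v(U_j))>\kappa].$$
If $K(v(U_j))>\kappa$, then some entry of $v(U_j)$ exceeds $\sqrt\kappa$ in magnitude. In that case $p_j\ge\gamma$, either because $\mu(U_j)=m_1$ or by Lemma 6(c). Since each level $m$ is chosen with probability at least $2^{-m}$, it follows that $e_j=O(p_j+p_{j+1})$. Likewise, Lemma 6(d) gives $\Psi_L=O(p_L)$.

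For a large constant $C\ge1$, the process
$$M_j=\Psi_j+C\sum_{i<j}e_i$$
is a submartingale with respect to $U_0,U_1,\dots$. When $K(v(U_j))\le\kappa$, the required inequality follows from Lemma 3, Lemma 6(b) and the Lipschitz property of $\Psi$. Otherwise it holds because $Ce_j\ge C\ge\Psi_j$. By the previous paragraph, $M_L=O(P)$.

Let $J$ be the first $j$ with $\sum_{i<j}e_i\ge1$, or $L$ if there is none. Since $e_i\le4$ and $\Psi$ is bounded, $M_J=O(1)$. Also, either $J=L$ or $M_L\ge1$. Hence $M_J=O(\min(1,P))$. Optional stopping gives
$$\Phi(v([n]))\le M_0\le\mathbf E[M_J]=O(\mathbf E\min(1,P)).\qquad\square$$

### 4.4 The Tester.

To *clear* a check, we run it repeatedly until the fraction of failed runs so far is below $3\zeta/4$. If its failure probability is at most $\zeta/2$, Hoeffding's inequality shows that this takes $O(1)$ runs in expectation.

If the check is bad, then with probability $\Omega(1)$ it is never cleared. Indeed, the number of failures minus $3\zeta/4$ times the number of runs dominates a fixed random walk with drift $\zeta/4$. Such a walk stays nonnegative forever with positive probability.

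The algorithm uses a small constant $c$ and large constants $C_2$ and $C_3$, chosen in that order after all earlier constants.

> **Halving-Test** (given $\epsilon$ and query access to $f:\{-1,1\}^n\to\{-1,1\}$)
>
> 1. Normalize $f$.
> 2. If $n\le C_2/\epsilon^2$, set $s_i=f(\{i\})$ for all $i$. Accept if $f$ agrees with $\mathrm{Maj}_s$ on $\lceil2/\epsilon\rceil$ random points, and reject otherwise.
> 3. Otherwise, list $C_2$ copies of Agree$(c\epsilon)$ and the checks of $\lceil C_2/\epsilon^2\rceil$ independent chains.
> 4. Clear the listed checks one after another. Accept if this finishes within $C_3(\log n)/\epsilon^2$ queries. Otherwise stop at that limit and reject.

*Proof (of Theorem 5).* The query bound is immediate, and Step 2 is correct by (2). So assume $n>C_2/\epsilon^2$.

Suppose that $f$ is a ±1-weight halfspace. By Lemma 5 and Wald's identity, the expected cost of clearing a check is at most a constant times the expected cost of one run. Each $U_j$ is a uniformly random set of its size, so (2) and Hoeffding's inequality give $\mathbf E[t_{U_j}^4]=O(1)$. The level of each stage satisfies $\mathbf E[m^2]=O(1)$. By Lemma 1(b), a chain therefore costs $O(\log n)$ queries in expectation. A copy of Agree costs $O(\epsilon^{-1}\log^2(2/\epsilon))$. The total expectation is $O((\log n)/\epsilon^2)$. For large $C_3$, Markov's inequality shows that the algorithm accepts with probability at least $2/3$.

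Now suppose that $f$ is $\epsilon$-far from the class. It suffices to show that, if the query limit is ignored, then with probability at least $2/3$ some listed check is never cleared. Let $\delta=c\epsilon$, let $m$ be the level of Agree$(\delta)$, and let $v=v([n])$.

If Agree$(\delta)$ is bad, its $C_2$ copies suffice. Otherwise we show that each chain contains a bad check with probability $\Omega(\epsilon^2)$, which suffices when $C_2$ is large. If $\mu([n])\le m$, this follows from Lemma 7, because $2^{-m}\ge\delta^2/2$. So assume $\mu([n])>m$.

By Lemma 6(a), there is a passing gauge $G$ for Agree$(\delta)$ with $d(a(G),v)=O(\delta)$. For this gauge, each of the $\lceil1/\delta\rceil$ repetitions fails with probability at most $\delta$. Otherwise the run would pass with probability at most $1/e$. Since $2^{-m}\le\delta^2$, Lemma 2 gives an affine function $\ell^*$, with linear part $A^*$, such that
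$$\Pr[|G-\ell^*|>\delta]\le2\delta.$$
Comparing with (5) and applying Theorem 1(a) gives $\|A-A^*\|=O(\delta)$. By (6), we get $\|A^*\|\ge1/(8B)$, and the unit vector $a=A^*/\|A^*\|$ satisfies $d(a,v)=O(\delta)$.

The sign test shows that $f(x)\,A^*\cdot x\ge-2\delta$, except with probability $5\delta$. Since $\sqrt{\Phi}$ is Lipschitz, Lemma 4 yields
$$\epsilon=O\big(\delta+\sqrt{\Phi(v)}+n^{-1/2}\big),$$
with an implied constant independent of $c$ and $C_2$. For $c$ small and $C_2$ large, this forces $\Phi(v)=\Omega(\epsilon^2)$. Lemma 7 completes the proof. □

## 5 Conclusion

For every sufficiently small fixed $\epsilon$, the adaptive query complexity of testing ±1-weight halfspaces is $\Theta(\log n)$, and a small constant rate of erasures raises it to $\Omega(\sqrt n)$. We have not determined the joint dependence on $n$ and $\epsilon$. For small $\epsilon\ge n^{-1/2}$, it lies between $\Omega(\log n+1/(\epsilon^2\log(1/\epsilon)))$ and $O((\log n)/\epsilon^2)$. We also leave open whether $O(\log n)$ queries suffice with one-sided error, and whether Theorem 4 is tight.
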